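# Ambiguous Joint Chance Constraints with Recourse: A Dichotomy for Polyhedral First-Order Dispersion Information

Claude

*Autonomous unpublished manuscript*

## Abstract

We study multi-stage linear programs with fixed recourse and right-hand side uncertainty, in which an adaptive policy must meet all safety conditions with high probability under every distribution in an ambiguity set. This set prescribes, separately for each stage, a mean, a conic support and a bound on a convex, positively homogeneous dispersion function. We show that the feasible here-and-now decisions form a convex set, even though all measurable nonanticipative policies are allowed.

If the supports are polyhedral and the dispersion functions are sums of maxima of linear functions, then, under mild regularity conditions, one number governs the difficulty of the problem. It is the number $N$ of directions that cannot be split without increasing the dispersion. The problem has an exact second-order cone reformulation of size linear in $N$. Conversely, for *every* such support and dispersion function, some two-stage instance of polynomial length requires size $N^{\Omega(1)}$. A class of such models therefore admits polynomial-size second-order cone reformulations if and only if $N$ is polynomially bounded. Componentwise mean absolute deviations lie on the tractable side, for any number of stages.

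## 1 Introduction

Many systems are designed once and then operated while uncertainty unfolds. A design $x$ is selected from a polytope $\mathcal X\subseteq\mathbb R^n$. In each period $t=1,\dots,H$, the operator observes a disturbance $\tilde\xi_t$ and takes an action $y_t$. If the distribution of the disturbances is only known to lie in an ambiguity set $\mathcal P$, then the cheapest design that can be operated with risk at most $\epsilon\in(0,1)$ solves

$$
\begin{aligned}
\underset{x,\;y(\cdot)}{\text{minimize}}\quad & c^\top x\\
\text{subject to}\quad & x\in\mathcal X,\\
&\inf_{\mathbb P\in\mathcal P}\ \mathbb P\Big[\sum_{t=1}^H T_t\tilde\xi_t+\sum_{t=1}^H W_t\,y_t(\tilde\xi_1,\dots,\tilde\xi_t)\le u(x)\Big]\ge 1-\epsilon .
\end{aligned}
\tag{1}
$$

Here $u(x)\in\mathbb R^m$ is affine, the matrices $T_t$ and $W_t$ are constant, and the $y_t$ range over all Borel functions. The case $H=1$ is the *two-stage* problem.

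Hanasusanto *et al.* [15] treat the *static* problem, in which all $W_t$ vanish. They obtain a conic reformulation when $\mathcal P$ specifies a mean, a conic support and a positively homogeneous dispersion function, and they exhibit NP-hard instances when one of their conditions is dropped. Xie and Ahmed [25] give further convexity conditions for static problems.

These reformulations need an explicit list of the safety conditions. Eliminating even one stage of recourse can make that list exponentially long. In the project management study of [15], for example, there is one condition for every maximal path of the project network. With several stages, the chance constraint also couples the actions across time. This raises two questions. Does tractability survive when decisions adapt? If it does so only for some kinds of dispersion information, which kinds are they?

Chance constraints with recourse have mainly been approached through sampling [7], integer programming over finitely many scenarios [19] and discretized policies [1]. Exact results are available for other criteria. Two-stage robust problems can be solved by listing the vertices of the uncertainty set [2], and affine policies are optimal over simplices [3]. Hanasusanto and Kuhn [14] reduce two-stage worst-case expectations over suitable 1-Wasserstein balls to linear programs by using the vertices of a cross-polytope. This is the closest precedent for our treatment of mean absolute deviations. Murthy and Padmanabhan [21] prove optimality of affine policies in a class of distributionally robust control problems with expected rewards. For project networks with given discrete marginals, Padmanabhan *et al.* [23] show that evaluating the worst-case probability of lateness is weakly NP-hard.

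We answer the first question for ambiguity sets that have the form of [15] in each stage, and the second one for their polyhedral members. Our main contributions are the following.

- We show that it suffices to plan for a *single shock*, that is, for scenarios in which only one period is disturbed. As a consequence, the feasible designs form a convex set (Theorem 1).
- For polyhedral information, as defined by condition (P) below, we derive an exact second-order cone reformulation with at most one copy of the safety conditions per *elementary shock*, plus a nominal copy (Theorem 2). Under componentwise mean absolute deviations it has polynomial size, and the segregated linear decision rules of [5] are optimal.
- We prove that the number of elementary shocks is the exact criterion for polynomial-size second-order cone reformulations (Theorems 3 and 4). The lower bound is unconditional and holds for *every* support and dispersion function satisfying (P). In this respect it resembles the classifications of constraint satisfaction problems [20].
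- We show that information linking different stages makes (1) strongly NP-hard, even with few elementary shocks (Theorem 5).
- For mean absolute deviations of linear combinations, we give polynomial-size safe approximations whose quality does not depend on the horizon (Theorem 6).

Section 2 describes the model. Section 3 derives the reformulation, Section 4 proves its limits, and Section 5 treats approximations. Section 6 shows that the project management model of [15] without support bounds has a reformulation of linear size. The appendix contains the proofs.

**Notation:** We write $\mathbf e$ for the all-ones vector, $\mathbf e_i$ for a unit vector and $\mathbf 1_S$ for the indicator vector of a set $S$. Random vectors carry a tilde, absolute values act componentwise, and $0\cdot\infty=0$. The *length* of a rational object is its binary encoding length. A *second-order cone (SOC) representation* describes a set as a projection of the solution set of linear and second-order cone constraints. Its *size* is the number of variables plus the total dimension of the constraints.

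## 2 Model Formulation

We let $\mathcal P$ consist of all joint distributions whose $t$-th marginal belongs to

$$
\mathcal P_t=\big\{\mathbb P:\ \mathbb P[\tilde\xi_t\in\Xi_t]=1,\ \ \mathbb E_{\mathbb P}[\tilde\xi_t]=\mu_t,\ \ \mathbb E_{\mathbb P}[d_t(\tilde\xi_t)]\preceq_{\mathcal D_t}\sigma_t\big\}
\tag{2}
$$

for every $t$, where $\mathcal D_t$ is a proper cone. The dependence between stages is unrestricted. Throughout, each stage satisfies the conditions of [15]:

**(D′)** $d_t$ is $\mathcal D_t$-convex and positively homogeneous.

**(S′)** $\Xi_t\subseteq\mathbb R^{k_t}$ is a closed convex cone with nonempty interior.

**(A)** $\mu_t\in\operatorname{int}\Xi_t$ and $d_t(\mu_t)\prec_{\mathcal D_t}\sigma_t$.

We write $\mathcal F_\epsilon$ for the set of designs that are feasible in (1) together with some policy. We call a pair $(\Xi,d)$ a *structure*. It describes the kind of information available, whereas $(\mu,\sigma)$ is data. A structure is *polyhedral* if it satisfies the following condition.

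**(P)** $\Xi$ is given by finitely many rational linear inequalities, $\mathcal D$ is the nonnegative orthant, and each component of $d$ is given as a sum of maxima of rational linear functions. No component of $d$ is linear on $\Xi$, and no $v\neq0$ satisfies $\pm v\in\Xi$ and $d(v)+d(-v)=0$.

The last sentence excludes redundant constraints and lines along which the spread is unrestricted. The function $d$ may be absent.

**Definition 1** (Elementary Shocks). *A vector $v\in\Xi\setminus\{0\}$ is an elementary shock if $v=v'+v''$ with $v',v''\in\Xi$ and $d(v)=d(v')+d(v'')$ implies that $v'$ and $v''$ are nonnegative multiples of $v$. The set $\mathcal V$ contains one representative of each elementary shock up to positive scaling, and $N=|\mathcal V|$.*

**Lemma 1.** *Under (P), the set $\mathcal V$ is finite, and there is a piecewise linear map $\lambda:\Xi\to\mathbb R_+^{\mathcal V}$ with $\xi=\sum_v\lambda_v(\xi)\,v$ and $d(\xi)=\sum_v\lambda_v(\xi)\,d(v)$.*

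**Example 1.** If $\Xi=\mathbb R^k_+$ and only the mean is known, the elementary shocks are the $\mathbf e_i$. If $\Xi=\mathbb R^k$ and $d$ consists of the absolute values, the semi-deviations or the 1-norm, they are the $\pm\mathbf e_i$.

Now let $\Xi=\mathbb R^k$ and $d(\xi)=|A\xi|$ with $\operatorname{rank}A=k$. Such information is used, for instance, in vehicle routing [10]. A vector $v\ne0$ is elementary exactly when the rows of $A$ orthogonal to it have rank $k-1$, and these vectors can be listed in time polynomial in $N$ and the length of $A$ [24]. Suppose that $A$ contains all rows $\mathbf e_i^\top$.

- If the other rows are sums over nested or disjoint groups, every elementary shock is of the form $\pm\mathbf e_i$ or $\mathbf e_i-\mathbf e_j$. Hence $N\le k(k+1)$.
- If there are $q$ other rows, then $N\le2\binom{k+q}{q+1}$.
- If the other rows are all pairwise differences, the elementary shocks are the $\pm\mathbf 1_S$ with $S\neq\emptyset$. Hence $N=2^{k+1}-2$.

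## 3 Chance Constraints with Recourse

We first quantify the risk of a design (Section 3.1) and then optimize over designs (Section 3.2).

### 3.1 The Uncertainty Quantification Problem

Put $W=(W_1,\dots,W_H)$. Let $\mathcal Z_t=\{z=(z_1,\dots,z_H): z_i=0\ \ \forall i<t\}$ be the space of adjustments that are still possible in period $t$. For a slack vector $s\in\mathbb R^m_+$, define

$$
g_t(\xi;s)=\min\{\theta\ge0:\ T_t\xi+Wz\le\theta s\ \text{ for some } z\in\mathcal Z_t\},
\qquad
p_t(s)=\sup_{\mathbb P\in\mathcal P_t}\mathbb E_{\mathbb P}\big[g_t(\tilde\xi_t;s)\big],
$$

with $\min\emptyset=\infty$. Thus $g_t(\xi;s)$ is the fraction of the slack needed to absorb the disturbance $\xi$ in period $t$. It is nonnegative, polyhedral and sublinear in $\xi$.

**Theorem 1** (Single-Shock Reduction). *A design $x\in\mathcal X$ belongs to $\mathcal F_\epsilon$ if and only if there is a vector $y^0$ such that*

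$$
s=u(x)-Wy^0\ge0\qquad\text{and}\qquad\sum_{t=1}^Hp_t(s)\le\epsilon .
\tag{3}
$$

*The functions $p_t$ are convex, and so is the set $\mathcal F_\epsilon$.*

The vector $y^0$ is the plan followed in the absence of disturbances. Theorem 1 does not require (P).

**Remark 1** (Stagewise Independence). Independence of the stages would change little. If $\epsilon<1/2$ and some policy for $x\in\mathcal X$ has risk at most $\epsilon(1-\epsilon)$ under all product distributions in $\mathcal P$, then $x\in\mathcal F_\epsilon$.

For polyhedral structures, only the elementary shocks have to be examined.

**Proposition 1** (Finite-Dimensional Reduction). *If stage $t$ satisfies (P), then*

$$
\begin{aligned}
p_t(s)&=\sup_{\lambda\ge0}\Big\{\sum_{v\in\mathcal V_t}\lambda_v\,g_t(v;s):\ \sum_v\lambda_vv=\mu_t,\ \ \sum_v\lambda_vd_t(v)\le\sigma_t\Big\}\\
&=\min_{\beta,\ \gamma\ge0}\big\{\sigma_t^\top\gamma-\mu_t^\top\beta:\ \gamma^\top d_t(v)-\beta^\top v\ge g_t(v;s)\ \ \forall v\in\mathcal V_t\big\}.
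\end{aligned}
\tag{4}
$$

### 3.2 The Chance Constrained Program

Call $v\in\mathcal V_t$ *harmless* if $T_tv+Wz^{tv}\le0$ for some $z^{tv}\in\mathcal Z_t$. This property does not depend on $x$ and can be tested by a linear program. Let $\mathcal V_t^+$ contain the remaining elementary shocks.

**Theorem 2** (Exact Reformulation). *Suppose that all stages satisfy (P). A design $x\in\mathcal X$ belongs to $\mathcal F_\epsilon$ if and only if there are $y^0$, $y^{tv}$, $\beta_t$, $\gamma_t\ge0$, $\tau_{tv}\ge0$ and $r_{tv}\ge0$ with*

$$
\begin{aligned}
&\sum_{t=1}^H\big(\sigma_t^\top\gamma_t-\mu_t^\top\beta_t\big)\le\epsilon,\qquad Wy^0\le u(x),\\
&\tau_{tv}=\gamma_t^\top d_t(v)-\beta_t^\top v&&\forall t,\ \forall v\in\mathcal V_t,\\
&\tau_{tv}\,r_{tv}\ge1,\qquad r_{tv}T_tv+Wy^{tv}\le u(x),\qquad y^{tv}-y^0\in\mathcal Z_t&&\forall t,\ \forall v\in\mathcal V_t^+.
\end{aligned}
\tag{5}
$$

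*In that case, with $z^{tv}=(y^{tv}-y^0)/r_{tv}$ for $v\in\mathcal V^+_t$, the following piecewise linear policy is feasible:*

$$
y(\xi)=y^0+\sum_{t=1}^H\sum_{v\in\mathcal V_t}\lambda_v(\xi_t)\,z^{tv}.
\tag{6}
$$

Each constraint $\tau_{tv}r_{tv}\ge1$ is a three-dimensional SOC constraint. System (5) describes a nominal plan together with contingency plans, one per shock, whose shock sizes $r_{tv}$ are decision variables. The number of plans grows linearly with the horizon. For componentwise mean absolute deviations, $\lambda_{\pm\mathbf e_i}(\xi)=\max\{\pm\xi_i,0\}$, so (6) is a segregated linear decision rule.

## 4 Complexity Analysis

In the static problem, the reformulation of [15] has polynomial size however large $N$ is. We now show that a single stage of recourse makes the dependence on $N$ unavoidable, and that the stagewise form of (2) cannot simply be dropped.

### 4.1 Intractability of Many Elementary Shocks

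A structure with $N$ elementary shocks can express any system of about $N$ linear inequalities that a small Boolean circuit generates.

**Theorem 3** (Universality). *Let $(\Xi,d)$ be a polyhedral structure of length $\ell$ with $N\ge2$, and let $\nu=\lfloor\log_2N\rfloor$. Let a Boolean circuit map each $z\in\{0,1\}^\nu$ to the binary encoding of $(a(z),b(z))\in\mathbb Z^n\times\mathbb Z$, and let $\epsilon\in(0,1)$ be rational. Then there is a two-stage instance of (1) with this structure such that*

$$
\mathcal F_\epsilon=\big\{x\in[-1,1]^n:\ a(z)^\top x\le b(z)\ \ \forall z\in\{0,1\}^\nu\big\}.
\tag{7}
$$

*The instance can be computed in polynomial time from the circuit, $\epsilon$, the structure, and a string of length $\ell^{O(1)}$ that depends only on the structure.*

The proof uses no information about where the elementary shocks lie. It builds a recourse problem that identifies the elementary shock it is facing, hashes that shock to an index $z$, and absorbs it exactly when the corresponding inequality holds. The data $(\mu,\sigma)$ are chosen so that every elementary shock has to be absorbed.

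**Theorem 4** (Dichotomy). *There are absolute constants $c_1,c_2>0$ with the following property. Every polyhedral structure of length $\ell$ has a two-stage instance of length $\ell^{O(1)}$ whose feasible set has no SOC representation of size below $c_1N^{c_2}$. Consequently, for any class $\mathcal C$ of polyhedral structures, the following are equivalent.*

1. *On $\mathcal C$, the number $N$ is bounded by a polynomial in $\ell$.*
2. *For all instances of (1) whose stages use structures from $\mathcal C$, the set $\mathcal F_\epsilon$ has an SOC representation of size polynomial in the length of the instance.*
3. *The same holds for all two-stage instances.*

Theorem 4 needs no complexity assumption. A sharper bound holds for running times under the following hypothesis.

**(E)** There is no $\delta>0$ and no algorithm that, for infinitely many $\nu$, decides satisfiability of all circuits with $\nu$ inputs and at most $\nu^2$ gates in time $2^{(1-\delta)\nu}$, given $2^{o(\nu)}$ bits of advice that depend only on $\nu$.

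This is a circuit version of the strong exponential time hypothesis [16]. It is strengthened to allow advice and to cover all large $\nu$, because the class $\mathcal C$ is arbitrary.

**Corollary 1** (Running Time). *Consider two-stage instances with a polyhedral structure, and let $L$ be the combined length of the instance and a design $x$. Given $\mathcal V$, one can decide whether $x\in\mathcal F_\epsilon$ in time $N\,L^{O(1)}$. If (E) holds and $N$ is not polynomially bounded on a class $\mathcal C$, then no algorithm that receives the instance and $x$ decides this question on $\mathcal C$ in time $N^{1-\delta}L^{O(1)}$, for any $\delta>0$.*

### 4.2 Intractability of Information across Stages

For $A\in\mathbb Z^{m'\times n}$ and $b\in\mathbb Z^{m'}$, let $\mathcal X=\{x\in[0,1]^n:Ax\le b\}$ and put $\kappa=2\epsilon/(3n)$. Replace $\mathcal P$ by the set of all distributions of $(\tilde\xi_1,\tilde\xi_2)$ on the cone $\{0\le\xi_2\le\xi_1\}\subseteq\mathbb R^{2n}$ with mean $(2\kappa\mathbf e,\kappa\mathbf e)$. This joint structure has only $2n$ elementary shocks. Consider the safety conditions

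$$
0\le\tilde\xi_2-y_1(\tilde\xi_1)\le\mathbf e,\qquad
\tilde\xi_1-\tilde\xi_2\le\mathbf e+x,\qquad
\tilde\xi_2\le2\mathbf e-x .
\tag{8}
$$

**Theorem 5.** *For every $\epsilon\in(0,1)$, the feasible designs of this instance are exactly the binary points of $\mathcal X$. Hence (1) is strongly NP-hard if a support cone may link two periods, even if the number of elementary shocks equals the dimension of the uncertainty.*

## 5 Safe Approximations

When $N$ is exponential, a short list of shocks can still give a guarantee.

**Theorem 6.** *Suppose that every stage has $\Xi_t=\mathbb R^{k_t}$, $\mu_t=0$ and $d_t(\xi)=|A_t\xi|$ with $\operatorname{rank}A_t=k_t\le k$, and that $\mathcal D_t$ is the nonnegative orthant. Then there is a set $\mathcal F'$ with an SOC representation of polynomial size such that*

$$
\mathcal F_{\epsilon/\alpha}\subseteq\mathcal F'\subseteq\mathcal F_\epsilon,\qquad\alpha=\sqrt{2k}.
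$$

*If all rows of all $A_t$ have the form $\mathbf e_i^\top$ or $(\mathbf e_i-\mathbf e_j)^\top$, then one can take $\alpha=O(\log(k+1))$.*

The first bound adapts the John ellipsoid proof of the Kadec–Snobar theorem [17]. The second one rests on tree embeddings [8]. Neither depends on $H$ or $m$.

## 6 Project Management

We return to the model of [15, Section 5.1], with weak inequalities and without support bounds. The tasks form an acyclic graph $(V,E)$. Task $i$ takes time $(1+\tilde\xi_i)d_i^0-x_i$, where $d_i^0>0$ and $x_i\le d_i^0$ on $\mathcal X$. The disturbances have mean zero and satisfy $\mathbb E[\max\{-s^-\tilde\xi_i,s^+\tilde\xi_i\}]\le\sigma_i$, with $s^\pm,\sigma_i>0$. All maximal paths must finish by a deadline $D$ with worst-case probability at least $1-\epsilon$.

Let $F_i$ be the *total float* of task $i$, that is, $D$ minus the length of the longest path through $i$ when $\xi=0$. Put $\kappa_i=d_i^0\sigma_i/(s^++s^-)$.

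**Corollary 2.** *The chance constraint holds if and only if all $F_i$ are positive and $\sum_i\kappa_i/F_i\le\epsilon$. Equivalently, there are $a,b,\rho\in\mathbb R^V_+$ with $\mathbf e^\top\rho\le\epsilon$ and*

$$
\begin{aligned}
&a_j\ge a_i+d_i^0-x_i,\qquad b_i\ge b_j+d_j^0-x_j&&\forall(i,j)\in E,\\
&\rho_i\,(D-a_i-b_i-d_i^0+x_i)\ge\kappa_i&&\forall i\in V.
\end{aligned}
$$

The largest instances of this model in [15] have 50 tasks and about 7,500 paths on average, and each path contributes its own block of constraints. Corollary 2 needs 50 three-dimensional cones and $O(|V|+|E|)$ linear constraints.

## References

[1] L. Andrieu, R. Henrion, and W. Römisch. A model for dynamic chance constraints in hydro power reservoir management. *European Journal of Operational Research*, 207(2), 2010.

[2] A. Ben-Tal, A. Goryashko, E. Guslitzer, and A. Nemirovski. Adjustable robust solutions of uncertain linear programs. *Mathematical Programming*, 99(2), 2004.

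[3] D. Bertsimas and V. Goyal. On the power and limitations of affine policies in two-stage adaptive optimization. *Mathematical Programming*, 134(2), 2012.

[4] M. Charikar, C. Chekuri, A. Goel, S. Guha, and S. Plotkin. Approximating a finite metric by a small number of tree metrics. *FOCS*, 1998.

[5] X. Chen, M. Sim, P. Sun, and J. Zhang. A linear decision-based approximation approach to stochastic programming. *Operations Research*, 56(2), 2008.

[6] C. De Simone. The cut polytope and the Boolean quadric polytope. *Discrete Mathematics*, 79(1), 1990.

[7] E. Erdoğan and G. Iyengar. On two-stage convex chance constrained problems. *Mathematical Methods of Operations Research*, 65(1), 2007.

[8] J. Fakcharoenphol, S. Rao, and K. Talwar. A tight bound on approximating arbitrary metrics by tree metrics. *Journal of Computer and System Sciences*, 69(3), 2004.

[9] H. Fawzi and P. A. Parrilo. Exponential lower bounds on fixed-size psd rank and semidefinite extension complexity. arXiv:1311.2571, 2013.

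[10] S. Ghosal and W. Wiesemann. The distributionally robust chance-constrained vehicle routing problem. *Operations Research*, 68(3), 2020.

[11] S. Goldwasser and M. Sipser. Private coins versus public coins in interactive proof systems. *STOC*, 1986.

[12] J. Gouveia, P. A. Parrilo, and R. R. Thomas. Lifts of convex sets and cone factorizations. *Mathematics of Operations Research*, 38(2), 2013.

[13] A. Gupta. Steiner points in tree metrics don't (really) help. *SODA*, 2001.

[14] G. A. Hanasusanto and D. Kuhn. Conic programming reformulations of two-stage distributionally robust linear programs over Wasserstein balls. *Operations Research*, 66(3), 2018.

[15] G. A. Hanasusanto, V. Roitch, D. Kuhn, and W. Wiesemann. Ambiguous joint chance constraints under mean and dispersion information. *Operations Research*, 65(3), 2017.

[16] R. Impagliazzo and R. Paturi. On the complexity of $k$-SAT. *Journal of Computer and System Sciences*, 62(2), 2001.

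[17] M. I. Kadec and M. G. Snobar. Some functionals over a compact Minkowski space. *Mathematical Notes*, 10, 1971.

[18] L. G. Khachiyan. Rounding of polytopes in the real number model of computation. *Mathematics of Operations Research*, 21(2), 1996.

[19] J. Luedtke. A branch-and-cut decomposition algorithm for solving chance-constrained mathematical programs with finite support. *Mathematical Programming*, 146, 2014.

[20] D. Marx. Can you beat treewidth? *Theory of Computing*, 6, 2010.

[21] K. Murthy and D. Padmanabhan. Optimality of affine policies in distributionally robust constrained linear control. arXiv:2612.05120, 2026.

[22] M. de Oliveira Oliveira and P. Pudlák. Representations of monotone Boolean functions by linear programs. *ACM Transactions on Computation Theory*, 11(4), 2019.

[23] D. Padmanabhan, S. D. Ahipasaoglu, A. Ramachandra, and K. Natarajan. Extremal probability bounds in combinatorial optimization. *SIAM Journal on Optimization*, 32(4), 2022.

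[24] P. D. Seymour. A note on hyperplane generation. *Journal of Combinatorial Theory B*, 61(1), 1994.

[25] W. Xie and S. Ahmed. On deterministic reformulations of distributionally robust joint chance constrained optimization problems. *SIAM Journal on Optimization*, 28(2), 2018.

[26] M. Yannakakis. Expressing combinatorial optimization problems by linear programs. *Journal of Computer and System Sciences*, 43(3), 1991.

## Appendix: Proofs

**Proof of Lemma 1.** Let the vector $\phi(\xi)$ list all maxima that occur in $d$, with repetitions, so that $\mathbf e^\top d=\mathbf e^\top\phi$. Consider the polyhedral cone

$$
\mathcal K=\{(\xi,\eta):\ \xi\in\Xi,\ \eta\ge\phi(\xi)\}.
$$

If $\pm(\xi,\eta)\in\mathcal K$, then $\phi(\xi)+\phi(-\xi)=0$ by subadditivity. Condition (P) gives $\xi=0$ and then $\eta=0$. Hence $\mathcal K$ is pointed.

Since $\phi$ is subadditive, $d$ is additive on a split $v=v'+v''$ exactly when $\phi$ is. Moreover, if $(v,\phi(v))=(v',\eta')+(v'',\eta'')$ with both terms in $\mathcal K$, then subadditivity forces $\eta'=\phi(v')$ and $\eta''=\phi(v'')$. Thus $v\ne0$ is elementary exactly when $(v,\phi(v))$ spans an extreme ray of $\mathcal K$. In particular, $\mathcal V$ is finite. The identity $(\xi,\eta)=(\xi,\phi(\xi))+(0,\eta-\phi(\xi))$ shows that all other extreme rays have $\xi=0$.

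For $\xi\in\Xi$ we can therefore write $(\xi,\phi(\xi))=\sum_v\lambda_v(v,\phi(v))+(0,\eta)$ with $\lambda,\eta\ge0$. Subadditivity gives $\eta=0$. Let $\lambda(\xi)$ be the solution of least Euclidean norm. It solves a strictly convex quadratic program with right-hand side $(\xi,\phi(\xi))$, so it is piecewise linear. ∎

**Proof of Theorem 1.** *Sufficiency.* Suppose that (3) holds. Let $z^t(\xi)\in\mathcal Z_t$ be the least-norm vector that attains $g_t(\xi;s)$, and put $z^t(\xi)=0$ if $g_t(\xi;s)=\infty$. The policy $y(\xi)=y^0+\sum_tz^t(\xi_t)$ is Borel and nonanticipative. If $\sum_tg_t(\xi_t;s)\le1$, then

$$
\sum_tT_t\xi_t+Wy(\xi)\le Wy^0+\sum_tg_t(\xi_t;s)\,s\le u(x).
$$

By Markov's inequality, the remaining scenarios have probability at most $\sum_tp_t(s)\le\epsilon$.

*Necessity.* Let $y(\cdot)$ be a feasible policy, and put $y^0=y(0)$ and $s=u(x)-Wy^0$. For $\eta\in(0,1)$, the distribution with mass $1-\eta$ at $0$ and mass $\eta$ at $(\mu_1,\dots,\mu_H)/\eta$ belongs to $\mathcal P$. Taking $\eta<1-\epsilon$ shows that the scenario $0$ is safe, so $s\ge0$.

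Let $\iota_t(\xi)$ be the scenario that equals $\xi$ in period $t$ and vanishes otherwise. By nonanticipativity, $z=y(\iota_t(\xi))-y^0$ lies in $\mathcal Z_t$. If $\iota_t(\xi)$ is safe, then $T_t\xi+Wz\le s$. Hence

$$
g_t(\xi;s)>1\quad\Longrightarrow\quad\iota_t(\xi)\text{ is unsafe.}
\tag{9}
$$

Assume that $\sum_tp_t(s)>\epsilon$, and pick $\mathbb P_t\in\mathcal P_t$ with $\sum_t\mathbb E_{\mathbb P_t}[g_t]>\epsilon$. By monotone convergence, there are $R>0$ and $\kappa\in(0,1)$ such that the functions $h_t=\kappa\min\{g_t,R\}$ satisfy

$$
\pi:=\sum_t\mathbb E_{\mathbb P_t}[h_t]\in(\epsilon,1).
$$

Choose $\eta>0$ with $\pi+H\eta\le1$. Put $\omega_t=h_t$ where $g_t>0$, and $\omega_t=\eta$ elsewhere. Let $\mathbb Q_t$ be the image of the measure $\omega_t(\xi)\,\mathbb P_t(\mathrm d\xi)$ under the map $\xi\mapsto\xi/\omega_t(\xi)$. This measure is supported on $\Xi_t$, and positively homogeneous functions have the same integral under $\mathbb Q_t$ as under $\mathbb P_t$.

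The masses of the $\mathbb Q_t$ sum to at most one. Add their images under the maps $\iota_t$, and place the remaining mass at $0$. The resulting distribution belongs to $\mathcal P$. Whenever $g_t(\xi;s)>0$, we have $g_t(\xi/\omega_t(\xi);s)>1$. By (9), the policy fails with probability at least $\pi>\epsilon$, which is a contradiction.

*Convexity.* For $i=1,2$, let $T_t\xi+Wz^i\le\theta_is^i$ with $z^i\in\mathcal Z_t$ and $\theta_i>0$. Multiply these inequalities by $\alpha_i/\theta_i$, where $\alpha_1,\alpha_2\ge0$ sum to one, and add them. This gives

$$
g_t(\xi;\alpha_1s^1+\alpha_2s^2)\le\Big(\frac{\alpha_1}{\theta_1}+\frac{\alpha_2}{\theta_2}\Big)^{-1}\le\alpha_1\theta_1+\alpha_2\theta_2 .
$$

Letting $\theta_i\downarrow g_t(\xi;s^i)$ shows that $g_t$ is convex in $s$. Hence $p_t$ is convex, and (3) is convex in $(x,y^0)$. ∎

**Proof of Remark 1.** In the necessity argument, replace both distributions by the products of their marginals, and choose $\pi\in(\epsilon,1/2)$. The first distribution has mass at least $(1-\eta)^H$ at $0$, so $s\ge0$ as before. Under the second, the scenarios covered by (9) have probability at least $\pi(1-\pi-H\eta)$. This exceeds $\epsilon(1-\epsilon)$ for small $\eta$. Hence (3) holds. ∎

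**Proof of Proposition 1.** We drop the index $t$. For $\mathbb P\in\mathcal P_t$, the vector $\bar\lambda=\mathbb E[\lambda(\tilde\xi)]$ from Lemma 1 is feasible in the first problem of (4). Sublinearity gives $\mathbb E[g(\tilde\xi;s)]\le\sum_v\bar\lambda_vg(v;s)$. Conversely, for feasible $\lambda$, placing mass $1/N$ at each point $N\lambda_vv$ gives a distribution in $\mathcal P_t$ with $\mathbb E[g]=\sum_v\lambda_vg(v;s)$. This proves the first equality.

By (A), the vector $\lambda(\mu-\theta v)+\theta\mathbf e_v$ is feasible for small $\theta>0$. If some $g(v;s)$ is infinite, both problems therefore have the value $+\infty$. Otherwise, the second equality is linear programming duality. ∎

**Proof of Theorem 2.** Let $s=u(x)-Wy^0\ge0$. By Theorem 1 and Proposition 1, it remains to express the constraints $g_t(v;s)\le\tau_{tv}$. For harmless $v$, they reduce to $\tau_{tv}\ge0$. For any other $v$, we have $g_t(v;s)>0$, and

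$$
g_t(v;s)\le\tau\iff\exists\,r\ge0,\ z\in\mathcal Z_t:\quad\tau r\ge1,\quad rT_tv+Wz\le s .
\tag{10}
$$

For the forward implication take $r=1/\tau$, and for the converse divide by $r$. Substituting $y^{tv}=y^0+z$ yields (5).

A solution of (5) satisfies $T_tv+Wz^{tv}\le\tau_{tv}s$ for all $v\in\mathcal V_t$. Policy (6) is therefore safe whenever

$$
\sum_{t,v}\lambda_v(\xi_t)\,\tau_{tv}=\sum_t\big(\gamma_t^\top d_t(\xi_t)-\beta_t^\top\xi_t\big)\le1 .
$$

This quantity is nonnegative and has expectation at most $\epsilon$, so Markov's inequality completes the proof. ∎

The proof of Theorem 3 needs three lemmas. Write the cone from the proof of Lemma 1 as $\mathcal K=\{\zeta:G\zeta\ge0\}$, with $J$ rows, and scale the rows so that every $\eta$-column of $G$ sums to one. These columns are nonnegative. For $\xi\in\Xi$, put

$$
q(\xi)=G(\xi,\phi(\xi))\ge0,\qquad f(\xi)=\mathbf e^\top q(\xi)=\mathbf e^\top d(\xi)+c_0^\top\xi ,
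$$

where $c_0$ is a fixed vector. Since $\mathcal K$ is pointed, $f$ is positive on $\Xi\setminus\{0\}$.

Normalize each $v\in\mathcal V$ so that $f(v)=1$. Then $\zeta_v=(v,\phi(v))$ is a vertex of $\{\zeta\in\mathcal K:\mathbf e^\top G\zeta=1\}$ and has length $\ell^{O(1)}$. Let $S_v$ be the support of $q(v)$. Because $\zeta_v$ spans an extreme ray, the rows of $G$ outside $S_v$ have kernel $\mathbb R\zeta_v$. The sets $S_v$ are therefore distinct, and $\nu\le J$.

The first lemma shows that linear constraints can identify an elementary shock. It is related to the simulation of span programs by linear programs in [22].

**Lemma 2.** *One can compute in polynomial time a polytope $\mathcal Q_0$ in variables $(w,\pi)$, with $w\in[0,1]^J$, such that the following holds for every $v\in\mathcal V$. Some point of $\mathcal Q_0$ has $w=\mathbf 1_{S_v}$, and every point of $\mathcal Q_0$ with $w\ge\mathbf 1_{S_v}$ has $w=\mathbf 1_{S_v}$.*

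*Proof.* By Cramer's rule, we can compute $M\ge1$ of length $\ell^{O(1)}$ with the following property: whenever a sum of distinct rows of $G$ is expressed through linearly independent rows of $G$, all coefficients are at most $M$ in absolute value. Define $\mathcal Q_0$ by $w\in[0,1]^J$ and, for each $j=1,\dots,J$,

$$
\pi^j\in[-M,M]^J,\qquad G^\top\pi^j=0,\qquad\pi^j_i\ge w_j-(M+1)(1-w_i)\quad\forall i\ne j .
$$

Let $w=\mathbf 1_{S_v}$. For $j\notin S_v$, take $\pi^j=0$. For $j\in S_v$, row $j$ does not vanish at $\zeta_v$, so row $j$ and the rows outside $S_v$ span the whole space. We may thus set $\pi^j_i=1$ on $S_v\setminus\{j\}$ and choose the other entries in $[-M,M]$ so that $G^\top\pi^j=0$. All constraints are then satisfied.

Now let a point of $\mathcal Q_0$ have $w\ge\mathbf 1_{S_v}$, and let $j\notin S_v$. Then

$$
0=(\pi^j)^\top G\zeta_v=\sum_{i\in S_v}\pi^j_i\,q_i(v)\ge w_jf(v)=w_j .
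$$

Hence $w_j=0$. ∎

The second lemma is a standard hashing argument; compare [11].

**Lemma 3.** *There are affine maps $h_0,\dots,h_\nu:\mathbb F_2^J\to\mathbb F_2^\nu$ such that every $z\in\{0,1\}^\nu$ equals $h_l(\mathbf 1_{S_v})$ for some $l$ and some $v\in\mathcal V$.*

*Proof.* A uniformly random affine map takes uniform, pairwise independent values at distinct points. Let $X$ count the $v$ for which $\mathbf 1_{S_v}$ is mapped to a fixed $z$. Then $\mathbb E[X]=N2^{-\nu}\ge1$ and $\mathbb E[X^2]\le\mathbb E[X]+\mathbb E[X]^2$. Hence $\mathbb P[X>0]\ge\mathbb E[X]^2/\mathbb E[X^2]\ge1/2$. With $\nu+1$ independent maps, some $z$ is missed with probability at most $2^\nu2^{-\nu-1}<1$. ∎

**Lemma 4.** *There is a pair $(\bar\mu,\bar\sigma)$ of length $\ell^{O(1)}$ that satisfies (A) and equals $\sum_v\bar\lambda_v(v,d(v))$ for weights $\bar\lambda_v>0$, $v\in\mathcal V$, that sum to one.*

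*Proof.* From the vectors $(v,d(v))$, select a basis of their span, and let $(\bar\mu,\bar\sigma)$ be its average. For small $\theta>0$, the vector $(\bar\mu,\bar\sigma)-\theta\sum_{v\in\mathcal V}(v,d(v))$ still has positive coordinates in this basis. This yields positive weights. They sum to one because the linear form $(\mu,\sigma)\mapsto\mathbf e^\top\sigma+c_0^\top\mu$ equals one at every $(v,d(v))$.

As $\mathcal V$ generates $\Xi$, we have $\bar\mu\in\operatorname{int}\Xi$. Sublinearity gives $d(\bar\mu)\le\bar\sigma$. If equality held in component $j$, a linear minorant of $d_j$ that is tight at $\bar\mu$ would be tight at every $v$. By Lemma 1, $d_j$ would then be linear on $\Xi$, contrary to (P). ∎

**Proof of Theorem 3.** The string in the statement consists of the maps $h_l$ and the pair $(\bar\mu,\bar\sigma)$. We set $(\mu,\sigma)=\epsilon(\bar\mu,\bar\sigma)$ and $\mathcal X=[-1,1]^n$.

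*Step 1: simulating the circuit.* Form a circuit of AND and NOT gates that maps $w\in\{0,1\}^J$ to $(a(h_l(w)),b(h_l(w)))$ for $l=0,\dots,\nu$, written in two's complement. Extend $\mathcal Q_0$ by one variable $o\in[0,1]$ per gate. As in [26], impose $o=1-i$ for a NOT gate with input $i$. For an AND gate with inputs $i,i'$, impose $o\le i$, $o\le i'$ and $o\ge i+i'-1$. For binary $w$, these constraints hold exactly when every gate takes its true value.

Call the resulting polytope $\mathcal Q=\{\omega:C\omega\le\bar c\}$. The output bits define linear functions $a^l(\omega)$ and $b^l(\omega)$. By Lemma 2, the face $\mathcal Q_v=\{\omega\in\mathcal Q:w\ge\mathbf 1_{S_v}\}$ is nonempty, and on it

$$
(a^l(\omega),b^l(\omega))=(a(z),b(z))\qquad\text{for }z=h_l(\mathbf 1_{S_v}).
$$

On $\mathcal Q$ we have $w^\top q(v)\le1$, with equality exactly on $\mathcal Q_v$. The vertices of $\mathcal Q$ and the vectors $q(v)$ have polynomially bounded length. We can thus compute $\delta\in(0,1)$ of polynomial length such that, for every $v$, all vertices outside $\mathcal Q_v$ satisfy $w^\top q(v)\le1-\delta$. Choose $\theta>0$ of polynomial length such that

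$$
\theta\,|a^l(\omega)^\top x-b^l(\omega)|\le\delta\qquad\text{for all }l,\ \omega\in\mathcal Q,\ x\in\mathcal X .
$$

*Step 2: the recourse problem.* Let $K(x)$ be the set of all $\xi\in\Xi$ with

$$
f(\xi)\le1,\qquad w^\top q(\xi)+\theta\big(a^l(\omega)^\top x-b^l(\omega)\big)\le1\quad\forall\omega\in\mathcal Q,\ \forall l .
\tag{11}
$$

Both $w$ and the $\eta$-columns of $G$ are nonnegative. We may therefore replace $q(\xi)$ by $G(\xi,\eta)$ and $f(\xi)$ by $\mathbf e^\top G(\xi,\eta)$, where $\eta\ge\phi(\xi)$ is a recourse variable. The $l$-th family of inequalities then reads $\max_{\omega\in\mathcal Q}\psi_l(\xi,\eta,x)^\top\omega\le1$ for an affine map $\psi_l$. By duality, it holds exactly when some $y^l\ge0$ satisfies

$$
C^\top y^l=\psi_l(\xi,\eta,x),\qquad\bar c^\top y^l\le1 .
$$

With the $y^l$ as further recourse variables, we obtain safety conditions of the form in (1). They have polynomial length, and they can be met at $\xi\in\Xi$ exactly when $\xi\in K(x)$.

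Clearly $0\in K(x)$. For $\xi=v$, it suffices to check (11) at the vertices of $\mathcal Q$. The vertices outside $\mathcal Q_v$ satisfy it by the choice of $\theta$. Hence $v\in K(x)$ exactly when $a(z)^\top x\le b(z)$ for $z=h_0(\mathbf 1_{S_v}),\dots,h_\nu(\mathbf 1_{S_v})$. By Lemma 3, the right-hand side of (7) is the set of all $x\in\mathcal X$ with $\mathcal V\subseteq K(x)$.

*Step 3: the chance constraint.* Since $0\in K(x)$, there is $y^0$ with $s=u(x)-Wy^0\ge0$. As $H=1$, for any such $y^0$ and any $\tau>0$ we have $g_1(v;s)\le\tau$ exactly when $v/\tau\in K(x)$. Since $f(v)=1$, it follows that $g_1(v;s)\ge1$, with equality exactly when $v\in K(x)$.

Every feasible $\lambda$ in (4) satisfies

$$
\sum_v\lambda_v=\sum_v\lambda_vf(v)\le\mathbf e^\top\sigma+c_0^\top\mu=\epsilon .
$$

If $\mathcal V\subseteq K(x)$, this gives $p_1(s)\le\epsilon$. Otherwise, the strictly positive feasible vector $\epsilon\bar\lambda$ shows that $p_1(s)>\epsilon$. Theorem 1 now yields (7). ∎

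**Proof of Theorem 4.** For small $c_1$, the case $N=1$ is trivial. Let $N\ge2$, and consider the cut polytope

$$
\mathrm{CUT}=\operatorname{conv}\big\{(\chi_i\chi_j)_{0\le i<j\le\nu}:\ \chi_0=1,\ \chi_i=2z_i-1,\ z\in\{0,1\}^\nu\big\}.
$$

Its polar is $\mathrm{CUT}^\circ=\{x:\sum_{i<j}x_{ij}\chi_i\chi_j\le1\ \forall z\}$. Averaging these inequalities over all $z$ with a fixed value of $\chi_i\chi_j$ gives $|x_{ij}|\le1$. Their coefficients are computed by a circuit with $O(\nu^2)$ gates. Theorem 3 therefore provides an instance of length $\ell^{O(1)}$ with $\mathcal F_{1/2}=\mathrm{CUT}^\circ$.

A *lift* of a polytope over a cone expresses the polytope as a linear image of an affine section of that cone. A second-order cone of dimension $j$ can be represented with $O(j)$ three-dimensional ones, each of which is isomorphic to the cone $\mathbb S^2_+$ of positive semidefinite $2\times2$ matrices. An SOC representation of $\mathrm{CUT}^\circ$ of size $S$ thus gives a lift over $(\mathbb S_+^2)^r$ with $r=O(S)$.

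We use two known results.

- A polytope has a lift over a product of semidefinite cones exactly when its slack matrix factorizes over that product [12].
- There are constants $\kappa>0$ and $\varrho>1$ such that every lift of the correlation polytope $\operatorname{conv}\{zz^\top:z\in\{0,1\}^\nu\}$ over $(\mathbb S^2_+)^r$ has $r\ge\kappa\varrho^\nu$ [9].

Polarity transposes the slack matrix, so $\mathrm{CUT}$ also has a lift over $(\mathbb S^2_+)^r$. It is affinely isomorphic to the correlation polytope [6]. Hence $S=\Omega(\varrho^\nu)=\Omega(N^{\log_2\varrho})$.

This proves the first claim and shows that statement 3 implies statement 1. Theorem 2 shows that 1 implies 2, and 3 is a special case of 2. ∎

**Proof of Corollary 1.** One linear program finds $y^0$ with $Wy^0\le u(x)$ or shows that $x$ is infeasible. For $H=1$, the values $g_1(v;s)$ do not depend on the choice of $y^0$, and $N$ linear programs compute them. The second problem in (4) has $L^{O(1)}$ variables and $N$ constraints, each of length $L^{O(1)}$. The ellipsoid method solves it with $L^{O(1)}$ passes through these constraints.

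If $N$ is not polynomially bounded on $\mathcal C$, there is a sequence of structures with $N\to\infty$ and $\ell=N^{o(1)}=2^{o(\nu)}$. For each value of $\nu$ that occurs, use one such structure and its string from Theorem 3 as advice. Given a circuit $\Phi$ with $\nu$ inputs and at most $\nu^2$ gates, apply Theorem 3 with $n=1$, $a(z)=0$ and $b(z)=-\Phi(z)$. The instance has length $2^{o(\nu)}$, and $x=0$ is feasible exactly when $\Phi$ is unsatisfiable. An algorithm with running time $N^{1-\delta}L^{O(1)}$ would decide this in time $2^{(1-\delta+o(1))\nu}$, contradicting (E). ∎

**Proof of Theorem 5.** Let $x\in\mathcal X$ be binary. The variables $\tilde\xi_{1j}-\tilde\xi_{2j}$ and $\tilde\xi_{2j}$ are nonnegative with mean $\kappa$. If $x_j=1$, take $y_{1j}=0$. The $j$-th conditions in (8) then hold unless $\xi_{1j}-\xi_{2j}>2$ or $\xi_{2j}>1$. If $x_j=0$, take $y_{1j}=\xi_{1j}-1$. They then hold unless $\xi_{1j}-\xi_{2j}>1$ or $\xi_{2j}>2$. By Markov's inequality and the union bound, the risk is at most $3n\kappa/2=\epsilon$.

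Now let $x\in\mathcal X$ be fractional, and fix any policy. The numbers $M_j=\max\{1+x_j,2-x_j\}$ are at most $2$, and one of them is smaller. We can therefore choose $\rho>1$ with

$$
\frac\kappa\rho\sum_j\Big(1+\frac1{M_j}\Big)\in(\epsilon,1].
$$

The scenarios $\rho(\mathbf e_j,0)$ and $\rho(\mathbf e_j,\mathbf e_j)$ lead to the same action. Since $\rho>1$, one of them violates the first condition in (8). Give it mass $\kappa/\rho$. Multiply the other scenario by $M_j$, so that it violates the second or the third condition, and give it mass $\kappa/(\rho M_j)$. Do this for all $j$, and place the remaining mass at $0$.

This distribution has the prescribed mean and support, and its risk exceeds $\epsilon$. The hardness claim follows because deciding whether $\mathcal X$ contains a binary point is strongly NP-hard. ∎

**Proof of Theorem 6.** Fix a stage. We construct a list $\mathcal U_t$ of polynomially many vectors, arranged in pairs $\pm v$, with two properties:

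(a) $\mathbb E_{\mathbb P}[g(\tilde\xi_t)]\le\sum_{v\in\mathcal U_t}g(v)$ for all $\mathbb P\in\mathcal P_t$ and all functions $g=g_t(\cdot\,;s)$;

(b) $\sum_{v\in\mathcal U_t}|A_tv|\le\alpha\sigma_t$.

By (b), the uniform distribution on the points $|\mathcal U_t|\,v/\alpha$ belongs to $\mathcal P_t$. Together with (a), this gives

$$
p_t(s)\le\sum_{v\in\mathcal U_t}g_t(v;s)\le\alpha\,p_t(s).
$$

Define $\mathcal F'$ by replacing $p_t(s)$ in (3) with the middle expression. The inclusions follow from Theorem 1, and (10) provides the SOC representation.

*General matrices.* Scale the rows $a_j^\top$ of $A_t$ so that $\sigma_t=\mathbf e$. There are weights $\pi_j\ge0$ summing to one such that $M=\sum_j\pi_ja_ja_j^\top$ is invertible and $a_j^\top M^{-1}a_j\le2k$ for all $j$. They can be computed efficiently [18]. Let $\mathcal U_t$ consist of the vectors $\pm\frac12\pi_jM^{-1}a_j$.

We have $\xi=\sum_j(a_j^\top\xi)\,\pi_jM^{-1}a_j$, and the positive and negative parts of $a_j^\top\tilde\xi_t$ have expectation at most $1/2$. Sublinearity of $g$ gives (a). Property (b) follows from

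$$
\sum_j\pi_j|a_i^\top M^{-1}a_j|\le\Big(\sum_j\pi_j(a_i^\top M^{-1}a_j)^2\Big)^{1/2}=(a_i^\top M^{-1}a_i)^{1/2}\le\sqrt{2k}.
$$

*Pairwise differences.* Put $\xi_0=0$, and view the rows of $A_t$ as edges on $\{0,\dots,k_t\}$ whose lengths are the entries of $\sigma_t$. This graph is connected because $A_t$ has full column rank. Its shortest-path metric $\Delta$ satisfies $\mathbb E|\tilde\xi_i-\tilde\xi_j|\le\Delta_{ij}$ for all $i,j$.

By [4, 8, 13], there are polynomially many weighted trees $R$ on the same vertex set, with probabilities $\pi_R$, whose metrics satisfy $\Delta^R\ge\Delta$ and $\sum_R\pi_R\Delta^R\le\alpha\Delta$ for $\alpha=O(\log(k+1))$. Root each tree at $0$. For an edge $e$ of $R$, let $\Delta^R_e$ be its length and $S_e$ the set of vertices below it. Let $\mathcal U_t$ consist of the vectors $\pm\frac12\pi_R\Delta_e^R\mathbf 1_{S_e}$.

For every tree, $\xi=\sum_e(\xi_{\mathrm{child}(e)}-\xi_{\mathrm{parent}(e)})\mathbf 1_{S_e}$. The positive and negative parts of the coefficient of $\mathbf 1_{S_e}$ have expectation at most $\Delta_e^R/2$. Applying sublinearity and averaging over $R$ gives (a). Finally, $\sum_{v\in\mathcal U_t}|v_i-v_j|=\sum_R\pi_R\Delta^R_{ij}\le\alpha\Delta_{ij}$, which gives (b). ∎

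**Proof of Corollary 2.** Apply Theorem 1 to the path inequalities, with $H=1$ and no recourse. The slack of a path is $D$ minus its nominal length. Since the nominal durations are nonnegative, the smallest slack of a maximal path through $i$ is $F_i$.

The elementary shocks are $\pm\mathbf e_i$. For $s\ge0$, we have $g_1(-\mathbf e_i;s)=0$ and $g_1(\mathbf e_i;s)=d_i^0/F_i$, which is infinite if $F_i=0$. The constraints of the first problem in (4) read $\lambda_{\mathbf e_i}=\lambda_{-\mathbf e_i}\le\sigma_i/(s^++s^-)$. Hence $p_1(s)=\sum_i\kappa_i/F_i$, which proves the first claim.

The smallest $a_i$ and $b_i$ permitted by the linear constraints are the longest nominal path lengths before and after task $i$. For these values, $D-a_i-b_i-d_i^0+x_i=F_i$, which proves the second claim. ∎
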